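# A Sharp Threshold for the Mann Iteration of Strict Pseudocontractions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

The exponent $p=2$ is shown to be critical for the Mann iteration of $\lambda$-strict pseudocontractions with respect to $p$. For $p>2$ and $\lambda$ below a positive bound depending only on $p$, a suitable constant step gives residuals $O(n^{-1/2})$ in every Banach space, provided that the domain is bounded or a fixed point exists, and Reich's weak convergence theorem holds for this step. For $1<p\le2$ and every $\lambda>0$, there is a finite-dimensional example in which all choices of steps fail. The threshold for $\lambda$ over all Banach spaces is asymptotic to $\pi^2(p-2)/24$ as $p\downarrow2$. For $p=2$, the best limiting residual that can be guaranteed is $\exp(-(\pi^2/24+o(1))/\lambda)$ times the diameter of the domain, as $\lambda\to0$.

## 1. Introduction

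Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, $p>1$, and $0<\lambda<1$. A mapping $T:C\to C$ is a *$\lambda$-strict pseudocontraction with respect to $p$* if

$$\|Tx-Ty\|^p\le\|x-y\|^p+\lambda\|(I-T)x-(I-T)y\|^p,\quad \forall x,y\in C. \tag{1.1}$$

The case $p=2$ is due to Browder and Petryshyn [1], and general exponents are studied in [2, 3]. Setting $\lambda=0$ gives the nonexpansive mappings. We write $\mathrm{Fix}(T)$ for the fixed point set of $T$.

*Given $x_0\in C$ and steps $\alpha_n\in[0,1]$, the Mann iteration is*

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\quad n\ge0. \tag{1.2}$$

For nonexpansive mappings and a constant step in $(0,1)$, this iteration is well understood. Ishikawa [4] proved that the residuals $\|x_n-Tx_n\|$ of a bounded orbit tend to zero in every Banach space. Baillon and Bruck [5] found the rate $O(n^{-1/2})$; see [6, 7] for variable steps and the sharp constant. Reich [8] proved weak convergence to a fixed point, when one exists, in uniformly convex spaces with a Fréchet differentiable norm.

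In 2007, Marino and Xu [9] treated strict pseudocontractions in Hilbert spaces and asked whether Reich's theorem extends to such mappings. In Banach spaces, strict pseudocontractions are often defined through the duality mapping, and for that class there are positive answers under smoothness assumptions; see [10] and its references. That definition differs from (1.1) outside Hilbert spaces.

For the class (1.1), Hu and Wang [2] obtained weak convergence of (1.2) in $p$-uniformly convex spaces. In 2010, Hu, Lin, and Wang [3] obtained strong convergence of a viscosity modification, as a partial answer to the question of Marino and Xu. Their method requires $p$-uniform convexity and

$$\lambda<\min\{1,2^{2-p}c_p\}, \tag{1.3}$$

where $c_p$ is the convexity constant of $E$ from [11]. These assumptions make an average of $I$ and $T$ nonexpansive.

Recently, Diakonikolas [12] and Bravo, Cominetti, and Lee [13] obtained residual estimates in arbitrary normed spaces for other classes of mappings which may expand distances. Their methods are of Halpern type.

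In this paper, we ask *for which pairs $(p,\lambda)$ inequality (1.1) alone makes the Mann iteration work, with no assumption on the space*. The answer has four parts.

(1) For $p>2$ and $\lambda$ below an explicit bound depending only on $p$, the theorems of Ishikawa, Baillon and Bruck, and Reich hold for the step $1/2$, with a larger constant in the rate.

(2) For $1<p\le2$, all three fail for every $\lambda>0$, whatever the steps.

(3) Near $(p,\lambda)=(2,0)$, the boundary between success and failure is $p=2+(24/\pi^2+o(1))\lambda$.

(4) At $p=2$, the failure is exponentially small in $1/\lambda$, and we find the exact exponent.

From [5, 7] we take the nested coupling of the weights of two iterates, and from [7] the use of dual transport potentials as coordinates of an example. We combine the coupling with a maximum principle for moduli of continuity, in the spirit of [14]. Both the positive and the negative results come from equations of the form $\phi''=-\mathrm{const}\cdot\lambda\phi^{1-p}$. A solution with unit initial slope can escape to infinity only if $\int^\infty u^{1-p}du<\infty$, which explains the critical exponent.

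## 2. Preliminaries

We put $A=I-T$, $\kappa=\lambda^{1/p}$, and $N(s,t)=(s^p+\lambda t^p)^{1/p}$ for $s,t\ge0$. The function $N$ is $1$-Lipschitz in $s$ and $\kappa$-Lipschitz in $t$. Hence $l\mapsto l-N(1,1+l)$ is strictly increasing and has a unique zero $L>1$.

**Lemma 2.1.** *Let $T$ satisfy (1.1), and let $S=(1-\alpha)I+\alpha T$ with $\alpha\in[0,1]$. Then $T$ is $L$-Lipschitz, and*

$$\|Sx-Sy\|^p\le\|x-y\|^p+(\|Ax\|+\|Ay\|)^p,\quad\forall x,y\in C. \tag{2.1}$$

*Proof.* The ratio $l=\|Tx-Ty\|/\|x-y\|$ satisfies $l\le N(1,1+l)$, so $l\le L$. Inequality (2.1) follows from (1.1) and the convexity of $\|\cdot\|^p$. □

Fix $\alpha\in(0,1)$, and put $\alpha_*=\min\{\alpha,1-\alpha\}$, $u_k=(1-\alpha)^k$, and $\Gamma(u)=\lceil\log u/\log(1-\alpha)\rceil$. If $U$ is uniform on $(0,1)$, then $G=\Gamma(U)$ has the geometric law $\mathbb P(G=j)=\alpha(1-\alpha)^{j-1}$, $j\ge1$. For $k\ge1$, define

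$$G_k=\begin{cases}G-k&\text{if }U<u_k,\\ \Gamma\big((1-U)/(1-u_k)\big)&\text{if }U>u_k,\end{cases}\qquad X_k=k-G+G_k .$$

Since $G>k$ exactly when $U<u_k$, the variable $G_k$ has the law of $G$, and

$$X_k\ge0,\qquad \mathbb EX_k=k,\qquad \mathbb P(X_k=0)=u_k,\qquad \mathbb P(X_k<k)\ge\alpha_*. \tag{2.2}$$

For the last inequality, note that $U<\alpha_*$ implies $G\ge2$ and either $X_k=0$ or $G_k=1$.

Let $1\le H\le\infty$. We call $b:\{0,1,2,\dots\}\to[0,\infty)$ a *barrier of height $H$* for $(p,\lambda,\alpha)$ if $b(k)\le\mathrm{const}\cdot k$, $\mathbb Eb(G)<1$, and, for some $k_0$,

$$\begin{aligned}L\,\mathbb Eb(X_k)&<b(k)&&\text{if }1\le k\le k_0,\\ N(\mathbb Eb(X_k),2)&\le b(k)&&\text{if }k>k_0\text{ and }b(k)<H.\end{aligned} \tag{2.3}$$

**Lemma 2.2.** *Suppose that $(p,\lambda,\alpha)$ has a barrier of height $H$. There is a constant $M$, independent of $E$, $C$, $T$, and $x_0$, such that for every $T$ satisfying (1.1), the iteration (1.2) with $\alpha_n\equiv\alpha$ satisfies*

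$$\|Ax_n\|\le\Big(\frac1H+\frac M{\sqrt n}\Big)\operatorname{diam}\{x_0,Tx_0,\dots,Tx_n\},\quad n\ge1. \tag{2.4}$$

*Proof.* Fix $n$, and let $D$ be the diameter in (2.4). We may assume that $D>0$. Put $y_j=Tx_j$ for $j\ge0$ and $y_j=x_0$ for $j<0$. By induction, $x_j=\mathbb Ey_{j-G}$ for $j\ge0$.

Choose $\varepsilon\in(0,1)$, independent of $n$, such that

$$\mathbb Eb(G)+\frac\varepsilon\alpha\le1-\varepsilon,\qquad L(\mathbb Eb(X_k)+\varepsilon k)\le b(k)\quad(1\le k\le k_0). \tag{2.5}$$

Let $R=\sqrt n$, $\psi(k)=kR/(k+R)$, and $B=b+\varepsilon\psi$. By (2.2),

$$\psi(k)-\mathbb E\psi(X_k)=\mathbb E\frac{R^2(X_k-k)^2}{(k+R)^2(X_k+R)}\ge\frac{\alpha_*}{8R},\quad1\le k\le R. \tag{2.6}$$

For a constant $Q$ to be chosen, define the nonincreasing function

$$\theta(j)=D\Big(\frac1H+\frac{QR}{\max\{j,1\}}\Big),\quad j\in\mathbb Z .$$

For integers $i,l\ge1$, we have $\theta(i-l)\le(1+2l^2/i)\theta(i)$. This is clear if $l\ge i$, and it follows from $i\le(i-l)(1+l)$ if $l<i$. Since $B(k)\le\mathrm{const}\cdot k$ and $X_k\le k+G_k$, there is $M_1$, independent of $n$ and $Q$, such that for $i,k\ge1$,

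$$\begin{aligned}\mathbb E[\theta(i-G)B(G)]&\le\theta(i)(1-\varepsilon+M_1/i),\\ \mathbb E[\theta(i-G_k)B(X_k)]&\le\theta(i)(\mathbb EB(X_k)+M_1k/i).\end{aligned} \tag{2.7}$$

Take $Q=\max\{2/\varepsilon,\,32M_1/(\varepsilon^2\alpha_*)\}$. We claim that

$$\|y_j-y_i\|\le\theta(i)B(j-i),\quad i<j\le n. \tag{2.8}$$

Suppose that $(i,j)$ violates (2.8), and put $k=j-i$. Then $\theta(i)B(k)<D$, so

$$b(k)<H,\qquad \varepsilon QR\,\psi(k)<\max\{i,1\}\le R^2 .$$

Thus $\psi(k)<R/2$, which gives $k<R$ and $\psi(k)\ge k/2$. It follows that

$$i>1,\qquad \frac{M_1k}{i}\le\frac{2M_1}{\varepsilon QR}\le\frac{\varepsilon\alpha_*}{16R}. \tag{2.9}$$

In particular, there are only finitely many violating pairs. Choose one for which the ratio $\Theta>1$ of the two sides of (2.8) is largest. Then (2.8) holds for all pairs after its right side is multiplied by $\Theta$.

We have $Ax_l=\mathbb E(y_{l-G}-y_l)$ and $x_j-x_i=\mathbb E(y_{j-G}-y_{i-G_k})$, and the last two indices differ by $X_k$. Therefore (2.7) and (2.9) give

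$$\|Ax_i\|,\ \|Ax_j\|\le\Theta\theta(i),\qquad \|x_j-x_i\|\le\Theta\theta(i)(\mathbb Eb(X_k)+e),$$

where $e=\varepsilon\mathbb E\psi(X_k)+M_1k/i$. By (2.6) and (2.9), $0\le e<\varepsilon\psi(k)$.

If $k\le k_0$, then Lemma 2.1 and (2.5) give $\|y_j-y_i\|\le\Theta\theta(i)b(k)$. If $k>k_0$, then (1.1) and (2.3) give

$$\|y_j-y_i\|\le\Theta\theta(i)N(\mathbb Eb(X_k)+e,2)\le\Theta\theta(i)(b(k)+e).$$

In both cases $\|y_j-y_i\|<\Theta\theta(i)B(k)$, a contradiction. This proves (2.8).

Finally, (2.7) and (2.8) yield $\|Ax_n\|\le D(1/H+Q/\sqrt n)(1+M_1/n)$, which implies (2.4). □

**Lemma 2.3.** *If $p>2$ and $\lambda\le10^{-3}\min\{1,p-2\}(0.52)^p$, then $(p,\lambda,1/2)$ has a barrier of infinite height.*

*Proof.* Put $\gamma=\min\{1,p-2\}$, and let $b(k)=s_1+\dots+s_k$, where

$$s_1=5,\qquad s_2=4,\qquad s_k=1+(3/k)^\gamma\quad(k\ge3).$$

We show that $b/9$ is a barrier with $k_0=2$. The function $b$ is concave and not affine on the positive integers, so $\mathbb Eb(G)<b(2)=9$. Concavity also gives $b(j)\le b(k)+s_{k+1}(j-k)_+-s_k(k-j)_+$. By (2.2), $\mathbb E(X_k-k)_+=\mathbb E(k-X_k)_+\ge1/2$. Hence

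$$\mathbb Eb(X_k)\le b(k)-\tfrac12(s_k-s_{k+1}).$$

Since $1+\lambda(2.1)^p\le(1.1)^p$, we have $L\le1.1$. Thus $L\,\mathbb Eb(X_1)\le4.95<b(1)$ and $L\,\mathbb Eb(X_2)\le8.8<b(2)$.

For $k\ge3$, we have $b(k)\ge k+8$ and $s_k-s_{k+1}\ge\gamma3^\gamma b(k)^{-1-\gamma}$. Consequently,

$$\Big(\frac{\mathbb Eb(X_k)}{b(k)}\Big)^p+\lambda\Big(\frac{18}{b(k)}\Big)^p\le1-\frac{\gamma3^\gamma}{2b(k)^{2+\gamma}}+\frac{\gamma}{10^3}\Big(\frac{10}{b(k)}\Big)^{2+\gamma}\le1.\qquad\square$$

**Lemma 2.4.** *For every $K>24/\pi^2$, there are $\alpha(K),\varepsilon(K)\in(0,1)$ such that $(p,\lambda,\alpha(K))$ has a barrier of height $H\in[1,\infty]$ whenever*

$$2\le p\le2+\varepsilon(K),\qquad\lambda\le\varepsilon(K),\qquad K\lambda\int_1^Hu^{1-p}\,du\le1 .$$

*Proof.* Fix $K_1\in(24/\pi^2,K)$, and put $\Delta_k=\alpha(X_k-k)$. Almost surely, $\Delta_k=\alpha(\Gamma(1-U)-\Gamma(U))$ for all large $k$. As $\alpha\to0$, this variable tends to $\log(U/(1-U))$, whose second moment is $\pi^2/3$. By Fatou's lemma and monotone convergence, we can fix $\alpha=\alpha(K)$, $W\ge1$, and $v>8/K_1$ such that

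$$\mathbb E[\Delta_k^2;\,|\Delta_k|\le W]\ge v\quad\text{for all large }k. \tag{2.10}$$

Put $s=((1-K_1/K)/2)^{1/2}$. For a constant $Q>0$ to be chosen, let

$$g(u)=\tfrac12K_1(1+u)^{1-p}\mathbf 1_{\{u\le2H\}}+Qe^{-u},\quad u\ge0 .$$

If $\lambda$ is small in terms of $K$, $K_1$, and $Q$, then

$$2\lambda\int_0^\infty g\le\frac{K_1}K+\lambda(K_1\log3+2Q)\le1-s^2 .$$

Define $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and $\phi'=(1-2\lambda\int_0^\phi g)^{1/2}$. Then $\phi'$ is Lipschitz, $s\le\phi'\le1$, and $\phi''=-\lambda g(\phi)$ almost everywhere.

Set $b(k)=\phi(\alpha k)$. We have $s\alpha k\le b(k)<\alpha k$ for $k\ge1$, so $\mathbb Eb(G)<1$. Since $\mathbb E\Delta_k=0$,

$$b(k)-\mathbb Eb(X_k)=\mathbb E\big[\phi(\alpha k)+\phi'(\alpha k)\Delta_k-\phi(\alpha k+\Delta_k)\big], \tag{2.11}$$

and the integrand is nonnegative.

Suppose that (2.10) holds for $k$ and that $W\le b(k)<H$. By Taylor's formula, (2.11) is at least

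$$\delta=\tfrac14\lambda K_1v\,(b(k)+W+1)^{1-p}.$$

For small $\lambda$ we have $\delta\le1$. Hence, for $2\le p\le3$,

$$b(k)^p-(\mathbb Eb(X_k))^p\ge p\delta(b(k)-1)^{p-1}\ge\lambda\,\frac{K_1v}2\Big(\frac{b(k)-1}{b(k)+W+1}\Big)^2 .$$

Now $K_1v/2>4$ and $b(k)\ge s\alpha k$. Thus there is $k_0$, independent of $Q$, $p$, $\lambda$, and $H$, for which the second condition in (2.3) holds whenever $p$ is close enough to $2$.

For $1\le k\le k_0$, keeping only the event $X_k=0$ in (2.11) gives

$$b(k)-\mathbb Eb(X_k)\ge\tfrac12\lambda Q\alpha^2e^{-k_0}(1-\alpha)^{k_0}.$$

Choose $Q$ so that the right side exceeds $14\lambda k_0$. For $2\le p\le3$ and $\lambda\le1/14$, we have $1+\lambda(2+14\lambda)^p\le(1+14\lambda)^p$, so $L\le1+14\lambda$. Since $\mathbb Eb(X_k)\le k_0$, the first condition in (2.3) follows. It remains to take $\varepsilon(K)$ small enough for the restrictions on $p$ and $\lambda$ made above. □

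The next lemma uses resolvents with a large parameter, as is done for comonotone operators in Hilbert spaces [15]. The passage from (i) to (ii) is the classical argument for Browder's demiclosedness principle [16].

We need the following standard property of uniformly convex spaces. If $\{u_n\}$ and $\{v_n\}$ are bounded and $w_n$ belongs to the segment $[u_n,v_n]$, then

$$\left.\begin{aligned}\|w_n'-u_n\|&\le\|w_n-u_n\|+o(1)\\ \|w_n'-v_n\|&\le\|w_n-v_n\|+o(1)\end{aligned}\right\}\ \Longrightarrow\ \|w_n'-w_n\|\to0. \tag{2.12}$$

**Lemma 2.5.** *Let $E$ be uniformly convex, and let $T$ satisfy (1.1).*

(i) *If $\{u_n\},\{v_n\}\subset C$ are bounded, $Au_n\to0$, $Av_n\to0$, and $w_n\in[u_n,v_n]$, then $Aw_n\to0$.*

(ii) *If $\{u_n\}\subset C$ converges weakly to $u$ and $Au_n\to0$, then $Au=0$.*

*Proof.* For $x,y\in C$ and $s>0$, put $d=x-y$, $a=Ax-Ay$, and $e=d+sa$. Since $(1+s)d=e+s(Tx-Ty)$, we have

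$$(1+s)\|d\|\le\|e\|+sN(\|d\|,\|a\|),\qquad s\|a\|\le\|d\|+\|e\| .$$

These inequalities imply

$$\|d\|\le L_0\|e\|,\qquad(1-2^ps^{1-p})\|d\|\le\|e\|, \tag{2.13}$$

where $L_0=(1+\kappa)/(1-\kappa)$. For the first estimate, use $N(\|d\|,\|a\|)\le\|d\|+\kappa\|a\|$. For the second, we may assume $\|d\|>\|e\|$, and we use $N(\|d\|,\|a\|)\le\|d\|+\|a\|^p\|d\|^{1-p}$.

If $sL<1$, the contraction $x\mapsto(w+sTx)/(1+s)$ provides a solution $x=R_sw\in C$ of $x+sAx=w$ for each $w\in C$. Whenever $R_s$ exists, it is $L_0$-Lipschitz by (2.13). If $s'>s$ and $(1-s/s')L_0<1$, the fixed point of the contraction

$$x\mapsto R_s\big((s/s')w+(1-s/s')x\big)$$

solves $x+s'Ax=w$. Hence $R_s$ exists for all $s>0$.

(i) Choose $s_n\to\infty$ with $s_n(\|Au_n\|+\|Av_n\|)\to0$, and let $w_n'=R_{s_n}w_n$. The second estimate in (2.13) gives the hypotheses of (2.12), so $\|w_n'-w_n\|\to0$. Then $Aw_n'=(w_n-w_n')/s_n\to0$, and $Aw_n\to0$ because $A$ is Lipschitz.

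(ii) Let $\varepsilon_0>0$. By (i), there are $\varepsilon_0\ge\varepsilon_1\ge\dots>0$ with the following property: if $\|A(\cdot)\|\le\varepsilon_j$ at the endpoints of a segment in $\mathrm{conv}\{u_n\}$, then $\|A(\cdot)\|\le\varepsilon_{j-1}$ on the whole segment. Choose a subsequence with $\|Au_{n_j}\|\le\varepsilon_j$ for $j\ge1$. Downward induction on $j$ gives $\|A(\cdot)\|\le\varepsilon_{j-1}$ on $\mathrm{conv}\{u_{n_j},\dots,u_{n_m}\}$. By Mazur's theorem, $\|Au\|\le\varepsilon_0$. □

The remaining lemmas are used for the counterexample. Let $\zeta$ be an exponential random variable of mean $1$. Let $\mathcal Z$ be the class of random variables $Z\ge0$ such that $\mathbb E\varphi(Z)\le\mathbb E\varphi(\zeta)$ for every continuous convex $\varphi$ on $[0,\infty)$. The constant $1$ belongs to $\mathcal Z$, and every $Z\in\mathcal Z$ satisfies

$$\mathbb EZ=1,\qquad\mathbb Ee^{Z/2}\le2. \tag{2.14}$$

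The next lemma rests on two classical facts, the self-decomposability of the exponential law and the extremality of the antithetic coupling.

**Lemma 2.6.** (i) *Let $Z\in\mathcal Z$ and $\alpha\in[0,1]$. If $\sigma\in\{0,1\}$ is independent of $Z$ and $\mathbb P(\sigma=0)=\alpha$, then $\alpha+\sigma Z\in\mathcal Z$.*

(ii) *For every joint distribution of $Z,Z'\in\mathcal Z$, we have $\mathbb E(Z-Z')^2\le\pi^2/3$.*

*Proof.* (i) Take $\zeta,\zeta',\sigma$ independent, with $\zeta'$ distributed as $\zeta$. Comparing Laplace transforms shows that $\alpha\zeta'+\sigma\zeta$ has the law of $\zeta$. By the definition of $\mathcal Z$ and Jensen's inequality,

$$\mathbb E\varphi(\alpha+\sigma Z)\le\mathbb E\varphi(\alpha+\sigma\zeta)\le\mathbb E\varphi(\alpha\zeta'+\sigma\zeta)=\mathbb E\varphi(\zeta).$$

(ii) The function $\chi(z)=2\int_{\log2}^z\log(e^s-1)\,ds$ is continuous and convex on $[0,\infty)$. Put $\Phi(z,z')=\chi(z)+\chi(z')-(z-z')^2$. The derivative $\partial_z\Phi=2\log(1-e^{-z})+2z'$ increases in $z$ and vanishes on the curve $e^{-z}+e^{-z'}=1$. By symmetry, $\Phi$ is constant on this curve, where it equals $\Phi(\log2,\log2)=0$. Hence $\Phi\ge0$, and

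$$\mathbb E(Z-Z')^2\le2\mathbb E\chi(\zeta)=\mathbb E\big[\chi(-\log U)+\chi(-\log(1-U))\big]=\mathbb E\log^2\frac U{1-U}=\frac{\pi^2}3.\qquad\square$$

We write $|\cdot|$ for the maximum norm on $\mathbb R^\nu$, and $\ell_q^\nu$ for $\mathbb R^\nu$ with the $q$-norm.

**Lemma 2.7.** *Let $C=[-r,r]^\nu$, $\delta>0$, and $\emptyset\ne\Sigma\subset C\times C$. Suppose that*

$$|y-y'|\le N\big(|x-x'|,\,|(x-y)-(x'-y')|\big)+\delta,\quad\forall(x,y),(x',y')\in\Sigma. \tag{2.15}$$

*Then, for every sufficiently large $q<\infty$, there is $T:C\to C$ satisfying (1.1) in $\ell_q^\nu$ such that $|Tx-y|\le2\delta/(1-\kappa)$ for all $(x,y)\in\Sigma$.*

*Proof.* Put $\theta=\nu^{-1/q}$. Since $\Sigma$ is bounded, for large $q$ inequality (2.15) remains true with $\theta N$ and $2\delta$ in place of $N$ and $\delta$. Following McShane [17], let $F_i(u,v)$ be the truncation to $[-r,r]$ of

$$\inf_{(x,y)\in\Sigma}\big\{y_i+\theta N(|u-x|,\,|v-(x-y)|)\big\}.$$

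Then $F=(F_1,\dots,F_\nu)$ satisfies

$$|F(u,v)-F(u',v')|\le\theta N(|u-u'|,|v-v'|),$$

and $|F(x,x-y)-y|\le2\delta$ on $\Sigma$. Define $Tu$ as the fixed point of the $\kappa$-contraction $w\mapsto F(u,u-w)$ of $C$. Thus $Tu=F(u,Au)$, and

$$\|Tu-Tu'\|_q\le\theta^{-1}|Tu-Tu'|\le N(\|u-u'\|_q,\|Au-Au'\|_q).$$

For $(x,y)\in\Sigma$, we also have $|Tx-y|\le\kappa|Tx-y|+2\delta$. □

**Lemma 2.8** (Kantorovich–Rubinstein; see [18, Chapter 1]). *Let $\mu,\mu'$ be Borel probability measures on a compact metric space. The supremum of $\int f\,d(\mu-\mu')$ over $1$-Lipschitz functions $f$ equals the minimum of the expected distance over all couplings of $\mu$ and $\mu'$.*

## 3. Main Results

**Theorem 3.1.** *Let $p>2$, and assume one of the following conditions:*

(i) $\lambda\le10^{-3}\min\{1,p-2\}(0.52)^p$ *and* $\alpha=1/2$;

(ii) *for some $K>24/\pi^2$, we have $p\le2+\varepsilon(K)$, $\lambda\le(p-2)/K$, and $\alpha=\alpha(K)$, in the notation of Lemma 2.4.*

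*Let $C$ be a nonempty closed convex subset of a Banach space $E$, and let $T:C\to C$ be a $\lambda$-strict pseudocontraction with respect to $p$. Let $\{x_n\}$ be given by (1.2) with $\alpha_n\equiv\alpha$. Then the following hold, with a constant $M=M(p,\lambda,\alpha)$.*

(a) *If $C$ is bounded, then $\|x_n-Tx_n\|\le M\operatorname{diam}C/\sqrt{n+1}$.*

(b) *If $z\in\mathrm{Fix}(T)$, then $\{\|x_n-z\|\}$ converges and $\|x_n-Tx_n\|\le M\|x_0-z\|/\sqrt{n+1}$.*

(c) *If $T(C)$ is relatively compact, then $\{x_n\}$ converges strongly to a fixed point of $T$.*

(d) *If $E$ is uniformly convex with a Fréchet differentiable norm and $\mathrm{Fix}(T)\ne\emptyset$, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

*Proof.* Lemma 2.3 or Lemma 2.4 provides a barrier of infinite height, so (a) follows from Lemma 2.2.

For (b), put $r_n=\max_{j\le n}\|x_j-z\|$. The diameter in (2.4) is at most $2Lr_n$. Hence $\|Ax_n\|\le M_2r_n/\sqrt{n+1}$ for all $n\ge0$, with $M_2=M_2(p,\lambda,\alpha)$. By (2.1),

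$$\|x_{n+1}-z\|^p\le\|x_n-z\|^p+M_2^p\,r_n^p\,(n+1)^{-p/2}. \tag{3.1}$$

Since $p>2$, we obtain

$$r_n^p\le r_0^p\prod_{j\ge1}\big(1+M_2^pj^{-p/2}\big)<\infty .$$

This proves the estimate in (b). The last term of (3.1) is then summable, so $\{\|x_n-z\|\}$ converges.

In case (c), the closed convex hull of $T(C)\cup\{x_0\}$ is compact and invariant under $T$. By (a), applied to this set, a subsequence of $\{x_n\}$ converges to a fixed point. By (b), so does the whole sequence.

For (d), let $S=(1-\alpha)I+\alpha T$. Suppose that $\{u_n\}\subset C$ is bounded and $Au_n\to0$. By (b), $\|AS^ju_n\|=O((j+1)^{-1/2})$ uniformly in $n$. Also $\|AS^ju_n\|\le(2+L)^j\|Au_n\|$. Dominated convergence gives $\sum_j\|AS^ju_n\|^p\to0$. Hence, for any two such sequences, (2.1) yields

$$\sup_{m\ge0}\|S^mu_n-S^mv_n\|\le\|u_n-v_n\|+o(1). \tag{3.2}$$

The sequence $\{x_n\}$ is bounded, and its weak cluster points are fixed points by Lemma 2.5(ii). To show that there is only one, we adapt the argument of Reich [8].

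Suppose that $z_1\ne z_2$ are weak cluster points. Fix $t\in(0,1)$, and put $w_n=tx_n+(1-t)z_1$. By Lemma 2.5(i), $Aw_n\to0$. For arbitrary integers $m_n\ge0$, inequality (3.2) and the convergence of $\{\|x_n-z_1\|\}$ give

$$\begin{aligned}\|S^{m_n}w_n-z_1\|&\le\|w_{n+m_n}-z_1\|+o(1),\\ \|S^{m_n}w_n-x_{n+m_n}\|&\le\|w_{n+m_n}-x_{n+m_n}\|+o(1).\end{aligned}$$

By (2.12), $\|S^{m_n}w_n-w_{n+m_n}\|\to0$. Applying (3.2) again, we get $\|w_{n+m_n}-z_2\|\le\|w_n-z_2\|+o(1)$. Since the $m_n$ are arbitrary, $\{\|w_n-z_2\|\}$ converges.

Let $f\in E^*$ be the Fréchet derivative of the norm at $z_1-z_2$. Uniformly in $n$,

$$\|w_n-z_2\|=\|z_1-z_2\|+t\langle x_n-z_1,f\rangle+o(t),\quad t\to0 .$$

It follows that $\{\langle x_n,f\rangle\}$ converges. Thus $\|z_1-z_2\|=\langle z_1-z_2,f\rangle=0$, a contradiction. □

The constant $24/\pi^2$ cannot be improved, even if the steps may depend on the mapping.

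**Theorem 3.2.** *Let $0<K_0<24/\pi^2$. For every sufficiently small $\lambda>0$ and every $p\in[2,2+K_0\lambda]$, there exist a cube $C$ in a space $\ell_q^\nu$ with $2\le q<\infty$, a $\lambda$-strict pseudocontraction $T:C\to C$ with respect to $p$, a point $x_0\in C$, and $\delta_0>0$ with the following property. Every sequence*

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(Tx_n+e_n),\qquad\alpha_n\in[0,1],\quad\|e_n\|_q\le\delta_0, \tag{3.3}$$

*stays in $C$ and satisfies $\|x_n-Tx_n\|_q\ge1/2$ for all $n$. If $p=2$, one can also arrange that $\operatorname{diam}C\le e^{1/(K_0\lambda)}$.*

*Proof.* We construct a closed curve $Y$ such that $Tx_n$ stays near $Y$, while $x_n$ stays near an average of earlier points of $Y$. Fix $K\in(K_0,24/\pi^2)$, and put

$$W=\lambda^{-2},\qquad m=\lambda^{-3},\qquad\eta=e^{-W/4}.$$

All asymptotic notation refers to $\lambda\to0$ and is uniform in the other variables. We take $\lambda$ small enough for the estimates below; in particular, $p\le3$. By (2.14),

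$$\mathbb E[Z^2;\,Z>W]\le2W^2e^{-W/2}=o(\eta),\quad Z\in\mathcal Z. \tag{3.4}$$

*Step 1: a metric on a circle.* Choose an odd Lipschitz function $g$ such that $0\le g(u)\le\frac K2u^{1-p}$ for $u>0$, $g=0$ on $[0,10m]$, and $g(u)=\frac K2u^{1-p}$ for $u\ge11m$. For $X\ge11m$,

$$2\lambda\int_0^Xg\ge\frac K{K_0}\big((11m)^{-K_0\lambda}-X^{-K_0\lambda}\big).$$

Since $(11m)^{-K_0\lambda}\to1$, the right side exceeds $1$ for $X=e^{Q/\lambda}$ with a sufficiently large fixed $Q$. On the other hand, $2\lambda\int_0^{11m}g\le K\lambda\log1.1<1$. Thus there is $H>11m$ with $2\lambda\int_0^Hg=1$, and

$$\log H=O(1/\lambda),\qquad\eta=o(\lambda H^{1-p}). \tag{3.5}$$

If $p=2$, then $H\le11me^{1/(K\lambda)}$, so $5H\le e^{1/(K_0\lambda)}$.

Let $c$ solve

$$c''=-\lambda g(c),\qquad c(0)=0,\quad c'(0)=1 .$$

Then $(c')^2=1-2\lambda\int_0^cg$. Since $g(H)>0$, the solution reaches $H$ at a first time $\tau\in[H,\infty)$. It is odd, it is increasing and concave on $[0,\tau]$, and $c(2\tau-h)=c(h)$. Moreover, $|c'|\le1$, $|c''|\le1$, and $c(h)=h$ on $[0,10m]$.

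Let $\operatorname{dist}$ be the arc distance on $\mathbb T=\mathbb R/2\tau\mathbb Z$. Then $|c(w-w')|=c(\operatorname{dist}(w,w'))$ is a metric on $\mathbb T$. Call a function *admissible* if it is $1$-Lipschitz for this metric. Every function that is $1$-Lipschitz for the arc distance and has oscillation at most $10m$ is admissible.

*Step 2: the curve and a phase functional.* Choose a $2\tau$-periodic $1$-Lipschitz function $\psi$ with $|\psi|\le5m$ and $\psi(u)=u$ for $|u|\le5m$. Choose $l\in[m,2m]$ such that $2\tau/l$ is an integer.

By the Arzelà–Ascoli theorem, there are admissible functions $f_1,\dots,f_\nu$, bounded by $H$, such that every admissible function is uniformly within $\eta$ of some $f_i$ plus a constant. We include in this list the finitely many functions $w\mapsto\psi(jl-w)$, $j\in\mathbb Z$. Put $Y=(f_1,\dots,f_\nu)$, so that

$$|Y(t)-Y(t')|\le|c(t-t')|\le|t-t'|. \tag{3.6}$$

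Let $\Psi_{jl}$ be the coordinate functional on $\mathbb R^\nu$ corresponding to $\psi(jl-\cdot)$. Define $\Psi_t$ for all real $t$ by linear interpolation. This family is $2\tau$-periodic. In the norm dual to $|\cdot|$, it satisfies $\|\Psi_t\|\le1$ and $\|\Psi_{t+s}-\Psi_t\|\le2|s|/m$. Also, $t\mapsto\Psi_t(Y(w))$ is $1$-Lipschitz, and

$$\Psi_t(Y(w))=t-w\quad\text{if }|t-w|\le3m. \tag{3.7}$$

Define

$$\mathcal M_t(r)=\{\mathbb EY(t-Z)+e:\ Z\in\mathcal Z,\ |e|\le r\},\qquad V_t=\{x\in\mathcal M_t(\eta):\ \Psi_t(x)=1\}.$$

By (3.6), $\mathcal M_t(r)\subset\mathcal M_{t+s}(r+|s|)$. If $x=\mathbb EY(t-Z)+e\in\mathcal M_t(\eta)$ and $|s|\le2m$, then (3.7) and (3.4) give

$$|\Psi_{t+s}(x)-\Psi_t(x)-s|\le2|s|\Big(\mathbb P(Z>m)+\frac\eta m\Big)\le\frac{\eta|s|}{10}. \tag{3.8}$$

*Step 3: the inequality for pairs.* Let $x\in V_t$ and $x'\in V_{t'}$ be represented by $Z$ and $Z'$. By periodicity and symmetry, we may assume that $h=t-t'\in[0,\tau]$. Put

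$$d=|x-x'|,\qquad a=|(x-Y(t))-(x'-Y(t'))| .$$

We claim that

$$c(h)\le N(d,a)+\eta^{3/2}. \tag{3.9}$$

By the choice of the $f_i$, every admissible $f$ satisfies

$$\begin{aligned}d&\ge\mathbb Ef(t-Z)-\mathbb Ef(t'-Z')-6\eta,\\ a&\ge[f(t)-\mathbb Ef(t-Z)]-[f(t')-\mathbb Ef(t'-Z')]-6\eta.\end{aligned} \tag{3.10}$$

Suppose first that $h\le2m$, so that $c(h)=h$. Since $\Psi_t(x)=\Psi_{t'}(x')$, inequality (3.8) gives

$$d\ge\Psi_t(x')-\Psi_{t'}(x')\ge(1-\eta)h .$$

This proves (3.9) when $h\le\eta^{1/2}$. If $\eta^{1/2}<h\le2m$, take $u=\min\{h,1\}$ and $f(w)=(u-\operatorname{dist}(w,t))_+$. Then $f\ge0$, $f(t)=u$, $f(t')=0$, and

$$\mathbb Ef(t-Z)\le\mathbb E(u-\zeta)_++\mathbb P(Z>m)\le\frac{u^2}2+\eta .$$

By (3.10), $a\ge u/2-7\eta\ge u/3\ge h/(6m)$. Therefore

$$d^p+\lambda a^p\ge h^p\big(1-3\eta+\lambda(6m)^{-3}\big)\ge h^p .$$

Suppose next that $h>2m$. The function

$$f(w)=(m-\operatorname{dist}(w,t))_+-(m-\operatorname{dist}(w,t'))_+$$

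is admissible, since its two terms have disjoint supports. It attains its maximum at $t$ and its minimum at $t'$. Thus

$$a\ge\mathbb E[Z;\,Z\le m]+\mathbb E[Z';\,Z'\le m]-6\eta=2-o(1). \tag{3.11}$$

Apply Lemma 2.8 to the laws of $t-Z$ and $t'-Z'$ on $\mathbb T$. Lift an optimal coupling to a joint distribution of $(Z,Z')$, using the conditional laws of $Z$ and $Z'$ given their residues modulo $2\tau$. With $\Delta=Z'-Z$, inequality (3.10) gives

$$d\ge\mathbb E|c(h+\Delta)|-6\eta\ge\mathbb Ec(h+\Delta)-6\eta .$$

Here $\mathbb E\Delta=0$, and $\mathbb E\Delta^2\le\pi^2/3$ by Lemma 2.6(ii). Since $|\Delta|\le\max\{Z,Z'\}$, estimate (3.4) gives $\mathbb E[\Delta^2;|\Delta|>W]=o(\eta)$.

Put $\gamma=c(h)\in[2m,H]$. For $|s|\le W$, we have $c(h+s)\ge\gamma-W$, and $W=o(m)$. Hence

$$|c''(h+s)|\le\Big(\frac K2+o(1)\Big)\lambda\gamma^{1-p},\quad|s|\le W .$$

Taylor's formula, the bound $|c''|\le1$, and (3.5) now yield

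$$d\ge\gamma-\Big(\frac{K\pi^2}{12}+o(1)\Big)\lambda\gamma^{1-p}.$$

Using $d^p\ge\gamma^p+p\gamma^{p-1}(d-\gamma)$, $p=2+o(1)$, and (3.11), we obtain

$$d^p+\lambda a^p\ge\gamma^p+\lambda\Big(4-\frac{K\pi^2}6-o(1)\Big)\ge\gamma^p,$$

because $K<24/\pi^2$. This proves (3.9).

*Step 4: the mapping and its orbits.* Let $C=[-2H,2H]^\nu$, which contains the curve $Y$ and all the sets $V_t$. By (3.6) and (3.9), Lemma 2.7 applies to

$$\Sigma=\{(x,Y(t)):\ t\in\mathbb R,\ x\in V_t\}$$

with $\delta=\eta^{3/2}$. Taking $q$ large, we obtain $T:C\to C$ satisfying (1.1) in $\ell_q^\nu$, with $\operatorname{diam}C\le5H$ and

$$|Tx-Y(t)|\le\frac\eta{20},\quad x\in V_t. \tag{3.12}$$

Put $\delta_0=\eta/20$ and $x_0=Y(-1)$. Then $x_0\in V_0$. We show that $\bigcup_tV_t$ is invariant under the steps (3.3).

Let $x\in V_t$ be represented by $Z$. Let $x^+=(1-\alpha)x+\alpha z$, where $\alpha\in[0,1]$ and $|z-Tx|\le\delta_0$. Then $|z-Y(t)|\le\eta/10$. With $\sigma$ as in Lemma 2.6(i),

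$$(1-\alpha)\mathbb EY(t-Z)+\alpha Y(t)=\mathbb EY\big(t+\alpha-(\alpha+\sigma Z)\big).$$

Hence $x^+\in\mathcal M_{t+\alpha}(\eta-\frac9{10}\alpha\eta)$. By (3.7) and (3.8),

$$|\Psi_{t+\alpha}(x)-(1+\alpha)|\le\frac{\alpha\eta}{10},\qquad|\Psi_{t+\alpha}(z)-\alpha|\le\frac\eta{10}.$$

Since $(1-\alpha)(1+\alpha)+\alpha^2=1$, it follows that $|\Psi_{t+\alpha}(x^+)-1|\le\alpha\eta/5$. By (3.8) and the intermediate value theorem, there is $s$ with $|s|\le\alpha\eta/2$ and $\Psi_{t+\alpha+s}(x^+)=1$. For this $s$ we have $x^+\in\mathcal M_{t+\alpha+s}(\eta)$, so $x^+\in V_{t+\alpha+s}$.

Thus each $x_n$ belongs to some $V_t$. By (3.7) and (3.12),

$$\|x_n-Tx_n\|_q\ge\Psi_t(x_n-Y(t))-\frac\eta{20}=1-\frac\eta{20}\ge\frac12.\qquad\square$$

Call $\lambda$ *regular for $p$* if some sequence of steps makes the residuals of (1.2) tend to zero for every mapping satisfying (1.1) on a bounded closed convex subset of any Banach space, from every initial point. Let $\Lambda(p)$ be the supremum of the regular values, with $\Lambda(p)=0$ if there are none.

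**Corollary 3.3.** *We have $\Lambda(p)=0$ for $1<p\le2$, $\Lambda(p)>0$ for $p>2$, and*

$$\lim_{p\downarrow2}\frac{\Lambda(p)}{p-2}=\frac{\pi^2}{24}. \tag{3.13}$$

*The same assertions hold if regularity is defined instead by weak convergence to a fixed point, for all mappings satisfying (1.1) with $\mathrm{Fix}(T)\ne\emptyset$ in uniformly convex spaces with a Fréchet differentiable norm.*

*Proof.* Theorem 3.1 gives positivity for $p>2$ and the lower bound in (3.13), for both definitions.

The examples of Theorem 3.2 also serve for both definitions. Indeed, $\ell_q^\nu$ is uniformly convex and uniformly smooth, $T$ has a fixed point by Brouwer's theorem, and weak convergence to a fixed point in finite dimensions would force the residuals to vanish.

The class (1.1) increases with $\lambda$. Thus Theorem 3.2 gives $\Lambda(2)=0$. It also gives $\Lambda(p)\le(p-2)/K_0$ for each $K_0\in(0,24/\pi^2)$ and all $p>2$ close enough to $2$.

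Finally, if $p<2$, a $\mu$-strict pseudocontraction with respect to $2$ is a $\mu^{p/2}$-strict pseudocontraction with respect to $p$. Hence $\Lambda(p)=0$. □

**Corollary 3.4.** *Let $p=2$, and put*

$$r(\lambda)=\inf_{\{\alpha_n\}}\ \sup_{E,C,T,x_0}\ \limsup_{n\to\infty}\frac{\|x_n-Tx_n\|}{\operatorname{diam}C},$$

*where $0<\operatorname{diam}C<\infty$, $T$ satisfies (1.1), and $\{x_n\}$ is given by (1.2). Then*

$$\lim_{\lambda\downarrow0}\lambda\log r(\lambda)=-\frac{\pi^2}{24}.$$

*Proof.* Let $0<K_0<24/\pi^2<K$. Apply Theorem 3.2 for the lower bound, and Lemmas 2.2 and 2.4 with $H=e^{1/(K\lambda)}$ for the upper bound. For small $\lambda$, we get

$$\tfrac12e^{-1/(K_0\lambda)}\le r(\lambda)\le e^{-1/(K\lambda)}.$$

Now let $K_0$ and $K$ tend to $24/\pi^2$. □

*Remark 3.5.* The results above compare with earlier work as follows.

(1) Consider the question of Marino and Xu for the class (1.1), with a bound on $\lambda$ independent of the space. The answer is negative for every $\lambda>0$ when $1<p\le2$. It is positive for small $\lambda$ and the step $1/2$ when $p>2$. Our positive results concern the constant steps in Theorem 3.1, and we do not determine $\Lambda(p)$ exactly for a fixed $p>2$.

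(2) Theorem 3.1 does not use $p$-uniform convexity, and for large $p$ it allows larger $\lambda$ than [2, 3] even in $p$-uniformly convex spaces. The constant $c_p$ of [11] satisfies

$$\|tx+(1-t)y\|^p\le t\|x\|^p+(1-t)\|y\|^p-c_p\big(t(1-t)^p+t^p(1-t)\big)\|x-y\|^p .$$

Taking $y=-x$ and $t\to0$ gives $c_p\le p2^{1-p}$. Thus (1.3) forces $\lambda<8p\,4^{-p}$. The bound in Theorem 3.1(i) exceeds this for every $p\ge17$, by a factor that grows exponentially with $p$.

(3) Theorem 3.1 covers mappings for which no average $(1-\xi)I+\xi T$, $0<\xi\le1$, is nonexpansive. Let $\mu=(1+\lambda)^{1/p}$ and $T(u,v)=\mu(-v,u)$ on $\ell_q^2$. Then $(I-T)^{-1}=(I+T)/(1+\mu^2)$ has norm at most $1$, so (1.1) holds. Fix $\theta\in(1/\mu,1)$ and $x=(1,-\theta)$. The derivative of the convex function $\xi\mapsto\|(1-\xi)x+\xi Tx\|_q^q$ at $0$ is

$$q\big(\mu(\theta-\theta^{q-1})-1-\theta^q\big),$$

which is positive for large $q$.

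(4) Theorem 3.2 also applies to the viscosity scheme of [3],

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_n\big(\beta_nf(x_n)+(1-\beta_n)x_n\big),\qquad T_n=(1-\xi_n)I+\xi_nT,$$

where $f:C\to C$ is a contraction. This scheme has the form (3.3), with steps $(1-\alpha_n)\xi_n$ and errors of norm at most $L\beta_n\operatorname{diam}C/\xi_n$. In the example, started at $x_0$, its residuals therefore stay at least $1/2$ whenever $\sup_n\beta_n/\xi_n$ is small enough. This is compatible with $\beta_n\to0$, $\sum\beta_n=\infty$, and constant $\alpha_n$ and $\xi_n$. Hence, for $p=2$, no positive bound on $\lambda$ independent of the space makes that scheme converge in all uniformly convex and uniformly smooth spaces.
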